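\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\evmin}[1]{\lambda_{\min}\left(#1\right)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}

\title{A Short Proof of the NTK Bounds for Deep Neural Networks\\ with Minimum Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

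\begin{document}
\maketitle

\begin{abstract}
Many results on memorization and optimization start from a lower bound on the smallest eigenvalue of the Neural Tangent Kernel (NTK). Bombari, Amani and Mondelli proved such a bound for deep networks in which the number of parameters exceeds the number $N$ of samples by only a poly-logarithmic factor. Their argument centers the Jacobian three times, and it relies on a Hanson--Wright inequality for dependent vectors and on a restricted isometry theorem for sub-exponential matrices. In this paper, we give a short proof of their theorem that needs none of these ingredients. We show that a random layer preserves the assumptions on the data, which reduces the problem to a single hidden layer. There, one orthogonal projection removes the mean of the features, after which a Hermite expansion and the matrix Chernoff bound suffice. The same proof lowers the overhead from $\log^8 N$ to $\log N$, and it covers every Lipschitz activation that is not affine, including ReLU.
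\end{abstract}

\section{Introduction}

The Neural Tangent Kernel (NTK) \cite{JGH} of a network on $N$ samples is the Gram matrix of the gradients of its $N$ outputs with respect to the parameters. When its smallest eigenvalue is bounded away from zero, the linearized network fits arbitrary labels, and this is the first step in many proofs that gradient descent reaches zero loss \cite{DZPS,OS,NM}. The kernel is singular if there are fewer than $N$ parameters. For two layers, Montanari and Zhong \cite{MZ} showed that this necessary condition is also sufficient, up to logarithmic factors. For deep networks, Nguyen, Mondelli and Mont\'ufar \cite{NMM} obtained a lower bound when some layer has about $N$ \emph{neurons}.

Bombari, Amani and Mondelli \cite[Theorem 1]{BAM} closed the gap for smooth activations and loosely pyramidal networks. If the last two hidden widths satisfy $n_{L-2}n_{L-1}\gg N\log^8N$, and $n_{L-1}$ is at least a small power of $N$, then the smallest NTK eigenvalue is $\Omega(n_{L-2}n_{L-1})$. Thus, about $\sqrt N$ neurons are enough. Their proof passes through twenty-five lemmas, and it imports two specialized results from random matrix theory \cite{A,ALPT}. This suggests the following question:

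\begin{center}
\textit{Can the NTK bound under minimum over-parameterization\\ be proved in a few pages, using only textbook tools?}
\end{center}

\paragraph{Main contributions.} We give such a proof. Theorem \ref{thm:main} contains Theorem 1 of \cite{BAM} in full: both eigenvalue bounds and both probability estimates, for the same data, weights and depth. Its hypotheses are also weaker in three respects: \emph{(i)} the factor $\log^8N$ becomes $C\log N$; \emph{(ii)} the last hidden layer needs only $C\log N$ neurons, instead of a power of $N$; and \emph{(iii)} the activation need not be smooth. The removal of smoothness was left open in \cite[Section 6]{BAM}.

\paragraph{Proof ideas.} As in \cite{BAM}, we keep only the block $K_{L-2}$ of the kernel that comes from the weights between the last two hidden layers. Write $n=n_{L-2}$ and $m=n_{L-1}$. In \cite{BAM}, all the weights are fixed, and $K_{L-2}$ is the Gram matrix of $N$ independent vectors, one per \emph{sample}. Each of them is a Kronecker product of two dependent and non-centered vectors, which is the source of the difficulty. We fix instead the feature matrix $F\in\R^{N\times n}$ of layer $L-2$. Then $K_{L-2}$ is a sum of $m$ independent positive semi-definite (PSD) matrices, one per \emph{neuron}.

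The mean of a summand has smallest eigenvalue at least of order $n$, so the matrix Chernoff bound applies once $mn\gtrsim\opnorm{F}^2\log N$. This is the route of \cite{OS} for shallow networks. At first sight it fails for deep ones: hidden features typically have a mean of norm about $\sqrt n$, so $\opnorm{F}^2$ is of order $Nn$, and one would need $m\gtrsim N\log N$. However, the mean is a single direction. Projecting it out \emph{before} applying the Chernoff bound can only decrease each summand, and it reduces the squared operator norm to order $N+n$. The requirement becomes $mn\gtrsim(N+n)\log N$. The depth plays almost no role, because the features of every layer satisfy the same assumptions as the data.

Section \ref{sec:setting} describes the model. Section \ref{sec:main} states the theorem and reduces its lower bound to two results about a single layer. Section \ref{sec:appl} treats applications, Section \ref{sec:rel} traces the ingredients to earlier work, and Section \ref{sec:concl} concludes. The appendices contain the remaining proofs in full, and no result of \cite{BAM} is used in them.

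\section{Preliminaries}\label{sec:setting}

\paragraph{Neural network setup.} Fix a depth $L\ge2$, widths $n_0=d,n_1,\ldots,n_{L-1},n_L=1$, and weights $W_l\in\R^{n_{l-1}\times n_l}$. The features and the output are
\[
f_0(x)=x,\qquad f_l(x)=\phi(W_l^\top f_{l-1}(x))\quad(l\in[L-1]),\qquad f_L(x)=W_L^\top f_{L-1}(x),
\]
where $\phi$ acts entry-wise and $[k]=\{1,\ldots,k\}$. The backpropagation vectors are
\begin{equation}\label{eq:back}
b_L(x)=1,\qquad b_l(x)=\diag\big(\phi'(W_l^\top f_{l-1}(x))\big)\,W_{l+1}\,b_{l+1}(x)\quad(l\in[L-1]).
\end{equation}
Let $J$ be the Jacobian of $(f_L(x_i))_{i\in[N]}$ with respect to all the weights. By the chain rule, the NTK Gram matrix $K=JJ^\top$ is a sum of PSD matrices:
\begin{equation}\label{eq:K}
K=\sum_{l=0}^{L-1}K_l,\qquad (K_l)_{ik}=\ip{f_l(x_i)}{f_l(x_k)}\,\ip{b_{l+1}(x_i)}{b_{l+1}(x_k)}.
\end{equation}

\paragraph{Weight and data distribution.} All weights and samples are independent. The entries of $W_l$ are $\mathcal N(0,\beta_l^2/n_{l-1})$ for $l\in[L-1]$, and those of $W_L$ are $\mathcal N(0,\beta_L^2)$, with constants $\beta_l>0$. The samples $x_1,\ldots,x_N$ are copies of a random vector $x\in\R^d$. Below, $\kappa,\alpha\ge1$ and $M>0$ are constants.

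\begin{assumption}[Data scaling]\label{ass:scale}
$\E\norm{x}^2\le\kappa d$ and $\E\norm{x-\E x}^2\ge d/\kappa$.
\end{assumption}

\begin{assumption}[Lipschitz concentration]\label{ass:conc}
For all $1$-Lipschitz $\varphi:\R^d\to\R$ and all $t>0$,
\[
\PP\big(|\varphi(x)-\E\varphi(x)|>t\big)\le2e^{-t^2/\kappa}.
\]
\end{assumption}

We call a random vector in $\R^n$ \emph{$\kappa$-regular} if it satisfies Assumptions \ref{ass:scale} and \ref{ass:conc} with $n$ in place of $d$. The data of \cite{BAM} are $\kappa$-regular for some constant $\kappa$.

\begin{assumption}[Activation function]\label{ass:act}
$\phi$ is $M$-Lipschitz and not affine.
\end{assumption}

In \cite{BAM}, where ``non-linear'' stands for ``not affine'', $\phi'$ must be Lipschitz too. If $\phi$ is not differentiable everywhere, we fix a Borel function $\phi'$ with $|\phi'|\le M$ that equals the derivative almost everywhere, and we take \eqref{eq:K} as the definition of $K$. This is the usual convention for ReLU.

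\begin{assumption}[Network topology]\label{ass:top}
$n_l\le\alpha\,n_{l-1}$ for all $l\in[L-1]$.
\end{assumption}

\begin{assumption}[Over-parameterization]\label{ass:over}
$N\le n_{L-2}n_{L-1}$.
\end{assumption}

Assumption \ref{ass:top} is the loose pyramidal condition of \cite{BAM}. Assumption \ref{ass:over} replaces their conditions $N\log^8N=o(n_{L-2}n_{L-1})$ and $N^\gamma=\mathcal O(n_{L-1})$; the logarithm that we need will appear through the failure probability.

\paragraph{Notation.} We write $A\succeq B$ if $A-B$ is PSD, $A\circ B$ for the entry-wise product, and $A^{\circ r}$ for the entry-wise power. For $v\in\R^n$, $P_v$ is the orthogonal projection onto $v^\perp$, so that $P_0=I$. The positive constants $c,C$ may change from line to line. They depend only on $L,\phi,M,\kappa,\alpha$ and the $\beta_l$, and never on $N$ or the widths.

\section{NTK Bounds with Minimum Over-parameterization}\label{sec:main}

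\begin{theorem}[Smallest NTK eigenvalue]\label{thm:main}
Under Assumptions \ref{ass:scale}--\ref{ass:over},
\begin{equation}\label{eq:lb}
\evmin{K}\ge\evmin{K_{L-2}}\ge c\,n_{L-2}n_{L-1}
\end{equation}
with probability at least $1-\delta$ over the samples and the weights, where
\begin{equation}\label{eq:delta}
\delta=N\exp\Big(-c\,\frac{n_{L-2}n_{L-1}}{N+n_{L-2}}\Big)+C\exp\big(-c\sqrt{n_{L-2}}\big).
\end{equation}
In addition, with probability at least $1-Ce^{-cn_{L-1}}$,
\begin{equation}\label{eq:ub}
\evmin{K}\le C\,d\,n_{L-1}.
\end{equation}
\end{theorem}

To compare with \cite{BAM}, put $n=n_{L-2}$ and $m=n_{L-1}$. Since $\frac{nm}{N+n}\ge\frac12\min\{m,nm/N\}$,
\begin{equation}\label{eq:delta2}
\delta\le Ne^{-cm}+Ce^{-c\sqrt n}+Ne^{-c\,nm/N}.
\end{equation}
As $n\ge m/\alpha$, the first two terms are at most $CNe^{-c\log^2m}$. Under the hypotheses of \cite{BAM}, we have $nm/N\ge\log^8N$ for large $N$, and the third term is at most $Ce^{-c\log^2N}$. These are the error terms in \cite[Theorem 1]{BAM}, and \eqref{eq:ub} is the upper bound stated there, so that theorem follows. Since also $n\ge\sqrt{N/\alpha}$, \eqref{eq:delta2} shows that $\delta=\mathcal O(1/N)$ as soon as
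\[
n_{L-2}n_{L-1}\ge CN\log N\qquad\text{and}\qquad n_{L-1}\ge C\log N.
\]

\subsection{Roadmap of the proof of Theorem \ref{thm:main}}

\paragraph{Part 1: Removing the depth.} The first result says that the output of a random layer can be treated as new data.

\begin{theorem}[A random layer preserves regularity]\label{thm:layer}
Let $\phi$ satisfy Assumption \ref{ass:act}, let $y\in\R^n$ be $\kappa$-regular, and let $m\le\alpha n$. Let $W\in\R^{n\times m}$ be independent of $y$, with i.i.d.\ $\mathcal N(0,\beta^2/n)$ entries. Then, with probability at least $1-Ce^{-cm}$ over $W$, the vector $\phi(W^\top y)\in\R^m$ is $\kappa'$-regular conditionally on $W$. Here $\kappa',c,C$ depend only on $\kappa,\alpha,\phi$ and $\beta>0$.
\end{theorem}

Only the lower bound on the variance requires an idea. Two independent copies of $y$ are far from collinear, so a random neuron maps them to a non-degenerate Gaussian pair. A non-constant $\phi$ separates such a pair with constant probability. The proof is in Appendix \ref{app:layer}.

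\paragraph{Part 2: Bounding the kernel of one layer.} The second result is the case of one hidden layer.

\begin{theorem}[One hidden layer]\label{thm:shallow}
Let $\phi$ satisfy Assumption \ref{ass:act}, let $F\in\R^{N\times n}$ have i.i.d.\ $\kappa$-regular rows $y_1,\ldots,y_N$, and let $N\le\alpha n^2$. Let $w_j\sim\mathcal N(0,\beta^2I_n/n)$ and $a_j\sim\mathcal N(0,\bar\beta^2)$, $j\in[m]$, be independent of each other and of $F$. Set
\begin{equation}\label{eq:S}
S=\sum_{j=1}^ma_j^2\,D_jFF^\top D_j,\qquad D_j=\diag\big(\phi'(Fw_j)\big).
\end{equation}
Then $\evmin{S}\ge c\,nm$ with probability at least $1-Ne^{-c\,nm/(N+n)}-Ce^{-c\sqrt n}$. Here $c,C$ depend only on $\kappa,\alpha,\phi,M$ and $\beta,\bar\beta>0$.
\end{theorem}

The proof, in Appendix \ref{app:shallow}, has three steps. Step (a) projects out the mean of the rows of $F$; the resulting matrix has long, almost orthogonal rows and a small operator norm. Step (b) uses the almost orthogonality to bound the expected kernel from below. Step (c) uses the operator norm to apply the matrix Chernoff bound.

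\begin{proof}[Proof of the lower bound \eqref{eq:lb}]
Apply Theorem \ref{thm:layer} to the layers $1,\ldots,L-2$ in turn (there is nothing to do if $L=2$). By Assumption \ref{ass:top}, they all have width at least $c\,n_{L-2}$. Hence, with probability at least $1-Ce^{-cn_{L-2}}$ over $W_1,\ldots,W_{L-2}$, the vector $f_{L-2}(x)$ is $C$-regular. Fix such weights. Let $y_i=f_{L-2}(x_i)$, let $w_j$ be the columns of $W_{L-1}$, and let $a_j$ be the entries of $W_L$. By \eqref{eq:back} and \eqref{eq:K}, $K_{L-2}$ is the matrix $S$ in \eqref{eq:S}, with $n=n_{L-2}$ and $m=n_{L-1}$. Since $N\le nm\le\alpha n^2$ and $K\succeq K_{L-2}$, Theorem \ref{thm:shallow} gives the claim.
\end{proof}

The upper bound \eqref{eq:ub} follows from $\evmin{K}\le K_{11}$, see Appendix \ref{app:ub}.

\section{Applications: Memorization and Optimization}\label{sec:appl}

\paragraph{Memorization capacity.} A finite-difference argument from \cite{MZ,NMM,BAM} turns an invertible kernel into a memorization result. With Theorem \ref{thm:main}, it extends Corollary 4.1 of \cite{BAM} to our weaker assumptions. The proof is in Appendix \ref{app:mem}.

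\begin{corollary}[Memorization]\label{cor:mem}
Let Assumptions \ref{ass:scale}--\ref{ass:over} hold, and let $\delta$ be as in \eqref{eq:delta}. With probability at least $1-\delta$ over the samples, the output vectors $(f_L(x_i))_{i\in[N]}$ of the networks with hidden widths $n_1,\ldots,n_{L-2},2n_{L-1}$ are dense in $\R^N$.
\end{corollary}

\paragraph{Gradient descent training.} The eigenvalue estimate needed by the convergence result \cite[Theorem 4]{BAM} is the bound on $\evmin{K_{L-2}}$ at initialization. Since \eqref{eq:lb} concerns this same block, it can be substituted there. The analysis of the trajectory in \cite{BAM} does use that $\phi'$ is Lipschitz, and we make no claim about training with non-smooth activations.

\section{Related Work and Discussion}\label{sec:rel}

\paragraph{Concentration over the samples.} The argument of \cite{BAM} develops the two-layer analysis of \cite{SJL}. It centers the features, the backpropagation vectors and their Kronecker product, controls the resulting rows through \cite{A}, and concludes with \cite{ALPT}. We know of no other proof of the theorem. From \cite{BAM} we keep the restriction to $K_{L-2}$, the Lipschitz bound via operator norms, and the proof of \eqref{eq:ub}, which also appears in \cite{NMM}. The content of Theorem \ref{thm:layer} is essentially that of Lemmas B.2, C.2 and C.4 of \cite{BAM}, whose variance estimate also compares two independent inputs. Our version is shorter because a lower bound on a Gaussian density replaces their renormalization of the features, Hermite expansion and sub-exponential estimates.

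\paragraph{Concentration over the neurons.} Oymak and Soltanolkotabi \cite{OS} applied the matrix Chernoff bound to the sum \eqref{eq:S} for shallow networks; related arguments appear in \cite{MZ,R,KMM}. Bounding an expected kernel through a Hermite expansion and the diagonal dominance of high entry-wise powers is also an established method \cite{OS,NM,NMM,WZ}. Closest to us is \cite{NMM}, which uses these tools in deep networks, but for the feature matrices, which forces a width of at least $N$. The bound for deep networks in \cite{KMM} allows any well-separated data on the sphere and also needs a wide layer. Madden \cite{M} proves that the Jacobian generically has full rank with order $\sqrt N$ neurons, a qualitative counterpart of \eqref{eq:lb}.

\paragraph{Centering and projecting.} Let $\nu$ be the mean feature vector and $\tilde F$ the centered feature matrix. Our projected Gram matrix is
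\[
FP_\nu F^\top=\tilde F\tilde F^\top-(\tilde F\nu)(\tilde F\nu)^\top/\norm{\nu}^2 .
\]
Thus, the inequality $FF^\top\succeq FP_\nu F^\top$ is the one behind the centering in \cite[Lemma 5.4]{NMM} and \cite[Lemma D.1]{BAM}, where the rank-one term is treated as an error. We keep the right-hand side as a Gram matrix, so there is no error to estimate, and we insert it into each summand of \eqref{eq:S}. This is what allows concentration over the neurons to reach sub-linear widths in deep networks.

\section{Concluding Remarks}\label{sec:concl}

The NTK bound under minimum over-parameterization follows from two statements about a single layer, and neither of them uses smoothness. The proof has two limitations. Its constants are not explicit, as they involve high-order Hermite coefficients of $\phi'$ and, as in \cite{BAM}, the depth. It also retains the loose pyramidal condition, which is the other assumption whose removal is proposed in \cite{BAM}.

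\appendix

\section{Some Standard Facts}\label{app:facts}

Besides Gershgorin's circle theorem, we use four textbook facts. For the two tail bounds, we recall the proofs.

\begin{fact}[Schur product theorem, {\cite[Section 7.5]{HJ}}]\label{fact:schur}
If $A\succeq B\succeq0$ and $A'\succeq B'\succeq0$, then $A\circ A'\succeq B\circ B'\succeq0$.
\end{fact}

\begin{fact}[Hermite expansion, {\cite[Section 11.2]{OD}}]\label{fact:hermite}
The normalized Hermite polynomials $(h_r)_{r\ge0}$, with $\deg h_r=r$, form an orthonormal basis of $L^2(\mathcal N(0,1))$. If $\psi,\tilde\psi$ have coefficients $\mu_r,\tilde\mu_r$ in this basis, and $g,\tilde g$ are jointly Gaussian standard variables with correlation $\rho$, then $\E[\psi(g)\tilde\psi(\tilde g)]=\sum_{r\ge0}\mu_r\tilde\mu_r\rho^r$.
\end{fact}

\begin{fact}[Operator norm]\label{fact:op}
Let $A\in\R^{p\times q}$ have independent mean-zero rows $A_i$ such that $\PP(|\ip{A_i}{v}|>t)\le2e^{-t^2/\sigma^2}$ for all unit $v$ and all $t>0$. Then $\opnorm{A}\le C\sigma\sqrt{p+q}$ with probability at least $1-2e^{-(p+q)}$, where $C$ is absolute.
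\end{fact}
\begin{proof}
For unit $u,v$, the sum $u^\top Av=\sum_iu_i\ip{A_i}{v}$ has tails bounded by $2e^{-ct^2/\sigma^2}$ \cite[Section 2.6]{V}. The norm $\opnorm{A}$ is at most twice the maximum of $u^\top Av$ over $1/4$-nets of the two unit spheres, which can be chosen with at most $9^p$ and $9^q$ points \cite[Section 4.4]{V}. Take a union bound.
\end{proof}

\begin{fact}[Matrix Chernoff bound, \cite{AW,T}]\label{fact:chernoff}
Let $X_1,\ldots,X_m$ be independent symmetric $N\times N$ matrices with $0\preceq X_j\preceq\rho I$ and $\E X_j\succeq\lambda I$, where $\rho,\lambda>0$. Then
\[
\PP\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le\frac{m\lambda}{4}\Big)\le Ne^{-m\lambda/(4\rho)}.
\]
\end{fact}
\begin{proof}
Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E e^{-X_j/\rho}\preceq e^{-\lambda/(2\rho)}I$. Remove one summand at a time with the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$, valid for symmetric $A,B$ \cite[Section IX.3]{Bh}. This gives $\E\tr e^{-\sum_jX_j/\rho}\le Ne^{-m\lambda/(2\rho)}$. On the event in question the trace is at least $e^{-m\lambda/(4\rho)}$, and Markov's inequality concludes.
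\end{proof}

In what follows, when a failure probability contains a term $Ce^{-cn}$ or $Ce^{-c\sqrt n}$, we assume that $n$ exceeds a suitable constant. For smaller $n$, the claim becomes trivial after enlarging $C$.

\section{Concentration of $\ell_2$ Norms}

If $y$ is $\kappa$-regular and $\varphi$ is $1$-Lipschitz, then integrating the tail bound of Assumption \ref{ass:conc} gives
\begin{equation}\label{eq:var}
\Var\varphi(y)\le\int_0^\infty2e^{-t/\kappa}\,dt=2\kappa.
\end{equation}
Both parts of the proof use the following consequence.

\begin{lemma}[Distance from a line]\label{lem:line}
Let $y\in\R^n$ be $\kappa$-regular and let $v\in\R^n$ be fixed. Then
\[
\tfrac12\sqrt{n/\kappa}\le\norm{P_vy}\le\norm{y}\le2\sqrt{\kappa n}
\]
with probability at least $1-Ce^{-cn}$, where $c,C$ depend only on $\kappa$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:var} first to $\norm{P_vy}$ and then to the coordinate of $y$ along $v$. For $n\ge8\kappa^2$,
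\[
\big(\E\norm{P_vy}\big)^2\ge\E\norm{P_vy}^2-2\kappa\ge\E\norm{P_v(y-\E y)}^2-2\kappa\ge\frac n\kappa-4\kappa\ge\frac{n}{2\kappa}.
\]
Also, $\E\norm{y}\le\sqrt{\kappa n}$. Now apply Assumption \ref{ass:conc} to $\norm{P_vy}$ and to $\norm{y}$.
\end{proof}

\section{Proof for Part 1: Removing the Depth}\label{app:layer}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
We may assume that $m$, and hence $n\ge m/\alpha$, is large. Let $w_1,\ldots,w_m$ be the columns of $W$, and put $z=\phi(W^\top y)$ and $\nu=\E y$. The vector $W^\top\nu$ has independent centered Gaussian entries of variance $\beta^2\norm{\nu}^2/n\le\beta^2\kappa$. By Fact \ref{fact:op}, with probability at least $1-4e^{-m}$,
\begin{equation}\label{eq:W}
\opnorm{W}\le C\qquad\text{and}\qquad\norm{W^\top\nu}\le C\sqrt m.
\end{equation}

\emph{Concentration and second moment.} Suppose that \eqref{eq:W} holds. Then $z$ is a $C$-Lipschitz function of $y$, so it inherits Assumption \ref{ass:conc} with a larger constant. Moreover, by \eqref{eq:var},
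\[
\E_y\norm{W^\top y}^2=\norm{W^\top\nu}^2+\sum_{j=1}^m\Var_y\ip{w_j}{y}\le Cm+2\kappa m\opnorm{W}^2\le Cm.
\]
As $|\phi(t)|\le|\phi(0)|+M|t|$, this gives $\E_y\norm{z}^2\le Cm$.

\emph{Variance.} Let $y'$ be an independent copy of $y$, and let $\chi(s,t)=\min\{1,(\phi(s)-\phi(t))^2\}$. Then
\[
\E_y\norm{z-\E_yz}^2=\frac12\,\E_{y,y'}\norm{\phi(W^\top y)-\phi(W^\top y')}^2\ge\frac12\sum_{j=1}^mZ_j,\qquad Z_j=\E_{y,y'}\,\chi\big(\ip{w_j}{y},\ip{w_j}{y'}\big).
\]
The $Z_j$ are i.i.d.\ with values in $[0,1]$. It suffices to prove that $\E Z_1\ge c$, since Fact \ref{fact:chernoff} with $N=1$ then gives $\sum_jZ_j\ge cm$ with probability at least $1-e^{-cm}$.

Given $y$ and $y'$, the pair $(\ip{w_1}{y},\ip{w_1}{y'})$ is centered Gaussian, and its covariance $\Sigma$ satisfies
\[
\tr\Sigma=\frac{\beta^2}{n}\big(\norm{y}^2+\norm{y'}^2\big),\qquad\det\Sigma=\frac{\beta^4}{n^2}\norm{y}^2\norm{P_yy'}^2.
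\]
Apply Lemma \ref{lem:line} to $y$ and then, conditionally on $y$, to $y'$ with $v=y$. With probability at least $1/2$ over $(y,y')$, we get $\tr\Sigma\le C$ and $\det\Sigma\ge c$. In that case both eigenvalues of $\Sigma$ lie between positive constants, so the density of the pair is at least $c\,e^{-C(s^2+t^2)}$. By Fubini's theorem,
\[
\E Z_1\ge\frac c2\iint\chi(s,t)\,e^{-C(s^2+t^2)}\,ds\,dt.
\]
The right-hand side is a positive constant, because $\phi$ is continuous and not constant.
\end{proof}

\section{Proof for Part 2: Bounding the Kernel of One Layer}\label{app:shallow}

This appendix proves Theorem \ref{thm:shallow}.

\subsection{Step (a): Projecting out the mean}

Let $\nu=\E y_1$, and let $U=FP_\nu$ be the matrix with rows $u_i=P_\nu y_i$. As $P_\nu$ is an orthogonal projection,
\begin{equation}\label{eq:proj}
FF^\top\succeq UU^\top.
\end{equation}
The $u_i$ are independent with mean $P_\nu\nu=0$, so Assumption \ref{ass:conc} gives
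\begin{equation}\label{eq:subg}
\PP(|\ip{u_i}{v}|>t)\le2e^{-t^2/\kappa}\qquad\text{for all unit }v\text{ and all }t>0.
\end{equation}
Consider the event on which, for all $i\in[N]$ and all $k\ne i$,
\begin{equation}\label{eq:good}
\tfrac12\sqrt{n/\kappa}\le\norm{u_i}\le\norm{y_i}\le2\sqrt{\kappa n},\qquad|\ip{u_i}{u_k}|\le n^{1/4}\norm{u_k},\qquad\opnorm{U}^2\le C(N+n).
\end{equation}
For the three conditions we use, respectively, Lemma \ref{lem:line}, the bound \eqref{eq:subg} conditionally on $u_k$, and Fact \ref{fact:op}. Since $N\le\alpha n^2$, the event fails with probability at most
\[
CNe^{-cn}+2N^2e^{-\sqrt n/\kappa}+2e^{-n}\le Ce^{-c\sqrt n}.
\]
From now on, $F$ is a fixed matrix that satisfies \eqref{eq:good}.

\subsection{Step (b): Bounding the expected kernel}

We show that
\begin{equation}\label{eq:H}
H:=\E_{w_1}\big[\phi'(Fw_1)\,\phi'(Fw_1)^\top\big]\succeq cI.
\end{equation}
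Define the $N\times N$ matrices $R$ and $Q$ by
\[
R_{ik}=\frac{\ip{y_i}{y_k}}{\norm{y_i}\norm{y_k}},\qquad Q_{ik}=\frac{\ip{u_i}{u_k}}{\norm{y_i}\norm{y_k}}.
\]
By \eqref{eq:proj}, $R\succeq Q\succeq0$. By \eqref{eq:good}, $Q_{ii}\ge q:=1/(16\kappa^2)$ and $|Q_{ik}|\le2\sqrt\kappa\,n^{-1/4}$ for $i\ne k$.

The Gaussian variables $\ip{w_1}{y_i}$ have correlation matrix $R$, and their standard deviations $s_i=\beta\norm{y_i}/\sqrt n$ lie in $\mathcal I=[\beta/(2\sqrt\kappa),\,2\beta\sqrt\kappa]$. Let $\mu_r(s)$ be the $r$-th Hermite coefficient of $t\mapsto\phi'(st)$, so that $\sum_r\mu_r(s)^2\le M^2$, and put $\Lambda_r=\diag(\mu_r(s_1),\ldots,\mu_r(s_N))$. Facts \ref{fact:hermite} and \ref{fact:schur} give
\[
H=\sum_{r\ge0}\Lambda_rR^{\circ r}\Lambda_r\;\succeq\;\sum_{r\ge9}\Lambda_rQ^{\circ r}\Lambda_r=:T.
\]
By Cauchy--Schwarz, both series converge absolutely in each entry, and
\[
|T_{ik}|\le M^2|Q_{ik}|^9\le Cn^{-9/4}\quad(i\ne k),\qquad\quad T_{ii}\ge\tau(s_i),\quad\text{where }\ \tau(s):=\sum_{r\ge9}\mu_r(s)^2q^r.
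\]

The function $\tau$ is positive on $\mathcal I$. Indeed, if $\tau(s)=0$, then $\phi'$ agrees almost everywhere with a polynomial. This polynomial is bounded, hence constant, and then $\phi$ is affine, contrary to Assumption \ref{ass:act}. The function $\tau$ is also continuous on $\mathcal I$: its series converges uniformly because $q<1$, and
\[
\mu_r(s)=\frac{1}{s\sqrt{2\pi}}\int\phi'(t)\,h_r(t/s)\,e^{-t^2/(2s^2)}\,dt
\]
is continuous in $s$ by dominated convergence. Hence $\tau_0:=\min_{\mathcal I}\tau$ is positive, and it depends only on $\phi,\kappa,\beta$. By Gershgorin's theorem and $N\le\alpha n^2$, for large $n$,
\[
\evmin{T}\ge\tau_0-CNn^{-9/4}\ge\tau_0-C\alpha\,n^{-1/4}\ge\tau_0/2.
\]
This proves \eqref{eq:H}.

\subsection{Step (c): Summing over the neurons}

By \eqref{eq:proj}, we have $S\succeq\sum_{j=1}^mX_j$, where
\[
X_j=\min\{a_j^2,1\}\,D_jUU^\top D_j.
\]
These matrices are i.i.d.\ and PSD, and \eqref{eq:good} gives $\opnorm{X_j}\le M^2\opnorm{U}^2\le C(N+n)$. By \eqref{eq:H}, Fact \ref{fact:schur} and \eqref{eq:good},
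\[
\E X_j=\E\big[\min\{a_1^2,1\}\big]\;H\circ(UU^\top)\succeq c\,\diag\big(\norm{u_1}^2,\ldots,\norm{u_N}^2\big)\succeq c\,nI.
\]
Fact \ref{fact:chernoff} now yields $\evmin{S}\ge c\,nm$, except with probability at most $Ne^{-c\,nm/(N+n)}$. Adding the probability that \eqref{eq:good} fails proves Theorem \ref{thm:shallow}.\qed

\section{Proof of the Upper Bound (\ref{eq:ub})}\label{app:ub}

By Assumption \ref{ass:top}, $c\,n_{L-1}\le n_l\le Cd$ for $0\le l\le L-1$. Hence, by Fact \ref{fact:op} and Lemma \ref{lem:line}, with probability at least $1-Ce^{-cn_{L-1}}$,
\[
\opnorm{W_l}\le C\quad(l\in[L-1]),\qquad\norm{W_L}\le C\sqrt{n_{L-1}},\qquad\norm{x_1}\le C\sqrt d.
\]
On this event, the inequality $\norm{f_l(x_1)}\le|\phi(0)|\sqrt{n_l}+M\opnorm{W_l}\norm{f_{l-1}(x_1)}$ gives $\norm{f_l(x_1)}\le C\sqrt d$ for $l\le L-1$. Likewise, \eqref{eq:back} and $|\phi'|\le M$ give $\norm{b_l(x_1)}\le C\sqrt{n_{L-1}}$ for $l\in[L]$. Therefore,
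\[
\evmin{K}\le K_{11}=\sum_{l=0}^{L-1}\norm{f_l(x_1)}^2\norm{b_{l+1}(x_1)}^2\le C\,d\,n_{L-1},
\]
which completes the proof of Theorem \ref{thm:main}.\qed

\section{Proof of Corollary \ref{cor:mem}}\label{app:mem}

If $K_{L-2}$ is invertible, then no $y_i=f_{L-2}(x_i)$ is zero. Given non-zero $y_i$, each pre-activation $\ip{w_j}{y_i}$ has a density, so almost surely $\phi$ has derivative $\phi'$ at all of them. Let $G(W_{L-1})=(f_L(x_i))_{i\in[N]}$, with the other weights held fixed. By Theorem \ref{thm:main} and Fubini's theorem, with probability at least $1-\delta$ over the samples there are weights at which $G$ is differentiable and the Gram matrix $K_{L-2}$ of its Jacobian is invertible. For every $Y\in\R^N$, there is then a direction $V$ such that
\[
\lim_{t\to0}\frac{G(W_{L-1}+tV)-G(W_{L-1})}{t}=Y.
\]
The quotient is the output of the network whose last hidden layer has weights $[W_{L-1}+tV,\;W_{L-1}]$ and whose output weights are the concatenation of $W_L/t$ and $-W_L/t$.\qed

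\end{document}
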